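\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title[Homogenization and propagation of chaos: a short proof]
{Spatial prisoner's dilemma without births: a short proof of homogenization
and propagation of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gibaud proved two limit theorems for a version of Epstein's demographic
prisoner's dilemma with fixed strategies and no births, played by $N$ random
walkers on a finite torus. For fixed $N$, speeding up the walks leads to a
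random matching model. With independent, identically distributed initial states
and time slowed by a factor $N$, the random matching model leads in turn to a
mean field model as $N\to\infty$.

We give short, self-contained proofs of both theorems, with convergence in total
variation for the paths on bounded time intervals. For the first we condition on
the game clocks. For the second we condition on the last encounter of $k$ tagged
players and argue by induction on $k$. The proofs also cover Gibaud's extension
to finite connected graphs and other symmetric games.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Maynard Smith and Price \cite{MSP}, evolution has often been
modelled by a population whose members meet in pairs and play a game. Such a
population can be described at several levels of detail, which Durrett and Levin
\cite{DL} compare. Three of them appear here: a particle system, which follows
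the individuals and their positions; a random matching model, which forgets the
positions; and a mean field model, which follows one typical individual.

Gibaud \cite{Gib} connected these three levels for the following variant,
without births, of Epstein's demographic prisoner's dilemma \cite{Eps}.
\begin{enumerate}
\item There are $N\ge2$ players on the torus $V=(\Z/m\Z)^2$. Their positions
$X_1,\dots,X_N$ perform independent simple random walks with jump rate $d$.
\item Player $i$ has a state $W_i=(Y_i,z_i)$ in $E=\R_+\times\{0,1\}$. Here $Y_i$
is its wealth and $z_i$ its fixed strategy: $0$ for a cooperator, $1$ for a
defector. A player of wealth $0$ is dead.
\item Every unordered pair of players carries an independent Poisson clock of
rate $v$. At a ring, the two players have an \emph{encounter} if they occupy the
same site.
\item An encounter involving a dead player changes nothing. In any other
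encounter, two cooperators gain $\mathbf R$ each; a defector facing a cooperator
gains $\mathbf T$ while the cooperator loses $\mathbf S$; and of two defectors,
one chosen by a fair coin loses $2\mathbf P$. A negative wealth is replaced by
$0$. The payoffs satisfy $\mathbf T>\mathbf R>0$ and $\mathbf S>\mathbf P>0$.
\end{enumerate}

The main result of \cite{Gib} consists of two successive limits, first
$d\to\infty$ and then $N\to\infty$. Each is obtained there from tightness,
identification of the limit points through a martingale problem, and uniqueness
for that problem. The purpose of this article is to replace these steps by a
direct comparison of laws.

To state the results we describe the three levels by their generators, acting on
bounded measurable functions. Let $\Gamma(w,w';\cdot)$ be the law on $E^2$ of the
outcome of an encounter between players in states $w$ and $w'$. Let $\Gamma_{ij}$
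be this kernel acting on the states of players $i$ and $j$.

\medskip
\noindent\textbf{Particle system.}
Let $\Delta_i$ be the generator of the rate one walk acting on $x_i$. The process
$(X^d,W^d)$ described above has generator
\begin{equation}\label{eq:spatial}
\mathcal Af=d\sum_{i}\Delta_if+v\sum_{i<j}\one_{x_i=x_j}(\Gamma_{ij}f-f).
\end{equation}

\medskip
\noindent\textbf{Random matching.}
In the \emph{random matching model of rate $r$}, every pair has a clock of rate
$r$ and every ring is an encounter. Its generator is
\begin{equation}\label{eq:matching}
\overline{\mathcal A}f=r\sum_{i<j}(\Gamma_{ij}f-f).
\end{equation}

\medskip
\noindent\textbf{Mean field.}
Fix $\lambda>0$. For a probability measure $\rho$ on $E$, put
\begin{equation}\label{eq:L}
K_\rho(w,B)=\int_E\Gamma(w,w';B\times E)\,\rho(\dd w'),
\qquad L_\rho f=\lambda(K_\rho f-f).
\end{equation}
Thus $K_\rho$ describes one encounter with an opponent of law $\rho$. A
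\emph{mean field process} is a Markov jump process on $E$ whose generator at time
$t$ is $L_{\mu_t}$, where $\mu_t$ is its own law at time $t$. In the prisoner's
dilemma, $L_\rho f(0,z)=0$, and for $y>0$, with
$b_z=\rho((0,\infty)\times\{z\})$,
\begin{equation}\label{eq:LPD}
\begin{aligned}
\lambda^{-1}L_\rho f(y,0)&=b_0f(y+\mathbf R,0)+b_1f((y-\mathbf S)^+,0)
 -(b_0+b_1)f(y,0),\\
\lambda^{-1}L_\rho f(y,1)&=b_0f(y+\mathbf T,1)+\tfrac{b_1}2f((y-2\mathbf P)^+,1)
 -(b_0+\tfrac{b_1}2)f(y,1).
\end{aligned}
\end{equation}

\medskip
We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$ for the total variation distance, and
$\Law_t(U)$ for the law of the stopped path $(U(s\wedge t))_{s\ge0}$ of a process
$U$.

\begin{theorem}\label{thm:hom}
Fix $N$, $m$, $v$, and start $(X^d,W^d)$ from an arbitrary law on $V^N\times E^N$
that does not depend on $d$. Let $\overline W$ be the random matching model of
rate $v/m^2$, started from the law of $W^d(0)$. Then for every $t\ge0$,
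\[
\lim_{d\to\infty}\|\Law_t(W^d)-\Law_t(\overline W)\|=0.
\]
In particular, $W^d$ converges in distribution to $\overline W$ in the Skorokhod
space $D(\R_+,E^N)$.
\end{theorem}

In \cite{Gib} the convergence in distribution is deduced from Kurtz's averaging
theorem \cite{Kur}. Kagan, Strickler and Villemonais \cite{KSV} prove a general
averaging principle for jump processes without martingales, by following the
successive jump times. Here the clocks are independent of the motion, so we can
freeze all their rings at once. The proof then needs only the convergence of a
finite Markov chain to equilibrium.

\begin{theorem}\label{thm:chaos}
Let $\lambda>0$ and let $\nu$ be a probability measure on $E$. There is a mean
field process $U$ with initial law $\nu$, and its law $\mu$ on $D(\R_+,E)$ is
unique. Let $W^N$ be the random matching model of rate $\lambda/N$ with initial
law $\nu^{\otimes N}$. Then for $1\le k\le N$ and $t\ge0$,
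\begin{equation}\label{eq:chaos}
\|\Law_t(W_1^N,\dots,W_k^N)-\Law_t(U)^{\otimes k}\|\le\frac{k^2e^{4\lambda t}}N.
\end{equation}
In particular, the laws of $W^N$ are $\mu$-chaotic: for each $k$, the law of
$(W^N_1,\dots,W^N_k)$ converges weakly to $\mu^{\otimes k}$ on $D(\R_+,E)^k$.
\end{theorem}

\begin{corollary}\label{cor:ode}
Put $u_z(y)=\mu_t(\{(y,z)\})$ and $b_z=\mu_t((0,\infty)\times\{z\})$, viewed as
functions of $t$. For every $y>0$,
\begin{align*}
\lambda^{-1}\partial_tu_0(y)&=b_0u_0(y-\mathbf R)\one_{y>\mathbf R}
 +b_1u_0(y+\mathbf S)-(b_0+b_1)u_0(y),\\
\lambda^{-1}\partial_tu_1(y)&=b_0u_1(y-\mathbf T)\one_{y>\mathbf T}
 +\tfrac{b_1}2u_1(y+2\mathbf P)-(b_0+\tfrac{b_1}2)u_1(y).
\end{align*}
\end{corollary}

We leave $\lambda$ free because the normalizations in \cite{Gib} differ from one
statement to another. Slowing the limit of Theorem~\ref{thm:hom} by a factor $N$
gives $\lambda=v/m^2$. The choice $\lambda=v/(2m^2)$ gives the slowed generator
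of \cite[Section~1]{Gib}, and the limit generator and evolution equations of
\cite[Section~4]{Gib}.

Estimates like \eqref{eq:chaos} are not new. Graham and M\'el\'eard \cite{GM}
proved propagation of chaos in variation norm on path space, with a rate, for
bounded binary jumps. They construct the whole backward interaction graph of the
tagged particles, couple it with Boltzmann trees, and represent the nonlinear
process on such a tree. We borrow their idea of looking backwards in time, but we
go back by a single ring, so that neither graphs nor trees are needed.

This one step is a path version of the last collision decomposition behind
Wild's sum \cite{Wild}. It bounds the error for $k$ players by the error for
$k+1$ players, as in the BBGKY hierarchy. For laws at a fixed time, Paul,
Pulvirenti and Simonella \cite{PPS} obtain the order $k^2/N$ from equations for
correlation errors. Closest to our argument is Du \cite[Lemma~B.2]{Du}, who
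derives a fixed-time bound of the same form from the marginal equations of a Kac
model with constant collision rate. Lacker \cite{Lac} uses a hierarchy of
inequalities on path space for diffusions, in relative entropy. Our observation
is that conditioning on the last ring gives the hierarchy for whole paths
directly, without any evolution equation, and that a one-line induction then
solves it.

Section~\ref{sec:model} records what we use about the model.
Section~\ref{sec:hom} proves Theorem~\ref{thm:hom}, and Section~\ref{sec:mf}
proves Theorem~\ref{thm:chaos} and its corollary. Other graphs and other games
are treated in Section~\ref{sec:ext}.

\section{The model}\label{sec:model}

The proofs of the two theorems use only two features of the model.
\begin{itemize}
\item[(H1)] The space $E$ is Polish, and $\Gamma$ is a Markov kernel on $E^2$
that commutes with the exchange of the two coordinates.
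\item[(H2)] The set $V$ is finite, and the walk on $V$ is an irreducible
continuous-time Markov chain.
\end{itemize}
By (H1), a random matching model started from $\nu^{\otimes N}$ has exchangeable
paths. By (H2), the law of the walk converges to its invariant law $\pi$ from
every starting point. We set
\[
\kappa=\sum_{x\in V}\pi(x)^2,
\]
the probability that two independent points of law $\pi$ coincide. On the torus
$\pi$ is uniform and $\kappa=1/m^2$.

We recall three elementary properties of total variation.
\begin{itemize}
\item[(T1)] For any Markov kernel $K$, $\|PK-QK\|\le\|P-Q\|$.
\item[(T2)] For mixtures with the same weights,
\[
\Big\|\int P_a\,\eta(\dd a)-\int Q_a\,\eta(\dd a)\Big\|
\le\int\|P_a-Q_a\|\,\eta(\dd a).
\]
\item[(T3)] If $\|\Law_t(Z_n)-\Law_t(Z)\|\to0$ for every $t$, then $Z_n\to Z$ in
distribution in the Skorokhod space, or in a finite product of such spaces.
\end{itemize}
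To see (T3), note that stopping a path at time $t$ moves it by at most $e^{-t}$
in the usual Skorokhod metric \cite[Section~3.5]{EK}; on a product, take the
maximum of the metrics. So for a $C$-Lipschitz function $f$ with values in
$[0,1]$,
\[
|\E f(Z_n)-\E f(Z)|\le\|\Law_t(Z_n)-\Law_t(Z)\|+2Ce^{-t}.
\]
Let $n\to\infty$ and then $t\to\infty$.

\section{Convergence to the random matching model}\label{sec:hom}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Let $\tau_1<\tau_2<\cdots$ be the rings of all the pair clocks, and put
$\tau_0=0$. Let $\xi_1,\xi_2,\dots$ be independent configurations of law
$\Pi=\pi^{\otimes N}$, independent of everything else. Run the model with the
positions $\xi_\ell$ in place of $X^d(\tau_\ell)$ at the $\ell$th ring. Each ring
is then an encounter with probability $\kappa$, independently of the others. By
thinning, the resulting process is the random matching model $\overline W$ of
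rate $v\kappa$.

Condition on the initial positions, the initial states and the pair clocks. Their
joint law does not depend on $d$. Let $x_0\in V^N$ be the initial configuration
and $n$ the number of rings in $[0,t]$. The paths of $W^d$ and $\overline W$
stopped at $t$ are now obtained by applying one and the same Markov kernel to
$(X^d(\tau_\ell))_{1\le\ell\le n}$ and to $(\xi_\ell)_{1\le\ell\le n}$. Let $p_s$
be the transition matrix of $N$ independent rate one walks. Since the games do
not affect the motion, (T1) and (T2) bound
$\|\Law_t(W^d)-\Law_t(\overline W)\|$ by
\[
\E\Bigg[\frac12\sum_{x_1,\dots,x_n\in V^N}
\bigg|\prod_{\ell=1}^np_{d(\tau_\ell-\tau_{\ell-1})}(x_{\ell-1},x_\ell)
-\prod_{\ell=1}^n\Pi(x_\ell)\bigg|\Bigg].
\]
Almost surely the sum is finite and the gaps $\tau_\ell-\tau_{\ell-1}$ are
positive. As $p_s(x,x')\to\Pi(x')$ when $s\to\infty$, the bracket tends to $0$
when $d\to\infty$. It is at most $1$, so its expectation tends to $0$ as well.
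Convergence in distribution follows from (T3).
\end{proof}

\section{Convergence to the mean field model}\label{sec:mf}

\subsection{Preliminary work}

We construct the limit by the usual fixed point argument for nonlinear
processes; compare \cite{Szn}.

\begin{lemma}\label{lem:exist}
There is a mean field process with initial law $\nu$, and it is unique in law.
Its marginals satisfy $\|\mu_t-\mu_s\|\le\lambda|t-s|$.
\end{lemma}

\begin{proof}
Let $\rho=(\rho_t)_{t\ge0}$ be a measurable family of probability measures on
$E$. The jump process $U^\rho$ with initial law $\nu$ and generators $L_{\rho_t}$
has one clock of rate $\lambda$; at a ring at time $s$, it meets an independent
opponent of law $\rho_s$. Let $\Psi(\rho)_t$ be the law of $U^\rho(t)$. We must
show that $\Psi$ has exactly one fixed point.

The process moves only at rings, so
$\|\Psi(\rho)_t-\Psi(\rho)_s\|\le\lambda|t-s|$. We may therefore restrict $\Psi$
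to the families that are continuous in total variation. They form a complete
metric space for the distance $\sup_te^{-2\lambda t}\|\rho_t-\rho'_t\|$.

Given the rings $\tau_1<\dots<\tau_n$ in $[0,t]$, the law of $U^\rho(t)$ is
$\nu K_{\rho_{\tau_1}}\cdots K_{\rho_{\tau_n}}$. Replace $\rho$ by $\rho'$ in one
factor at a time. By (T1) and (T2),
\[
\|\Psi(\rho)_t-\Psi(\rho')_t\|
\le\E\sum_{\ell=1}^n\|\rho_{\tau_\ell}-\rho'_{\tau_\ell}\|
=\lambda\int_0^t\|\rho_s-\rho'_s\|\,\dd s.
\]
Hence $\Psi$ is a contraction of ratio $1/2$, and Banach's theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chaos}}

Fix $N$, let $U_1,U_2,\dots$ be independent copies of the mean field process, and
put
\[
P_k(t)=\Law_t(W^N_1,\dots,W^N_k),\qquad Q_k(t)=\Law_t(U_1,\dots,U_k).
\]
The distance $\delta_k(t)=\|P_k(t)-Q_k(t)\|$ vanishes at $t=0$. It is
nondecreasing in $t$ by (T1), hence measurable.

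\medskip
\noindent\textbf{Step 1: The last ring.}
Let $k<N$. Call a clock \emph{tagged} if its pair contains one of the players
$1,\dots,k$. Of these clocks, $k(N-k)$ involve an outside player $j>k$, and
$k(k-1)/2$ do not. Add an independent tagged clock of rate $\lambda k(k+1)/(2N)$
whose rings have no effect. The tagged clocks now have total rate $\lambda k$,
and a fraction $1-k/N$ of this rate involves an outside player.

Read backwards from time $t$, the clocks are still independent Poisson processes.
So with probability $e^{-\lambda kt}$ there is no tagged ring in $[0,t]$, and the
time $s$ of the last one has density $\lambda ke^{-\lambda k(t-s)}$ on $[0,t]$.
Given $s$, the clock that rings is chosen in proportion to the rates, and,
independently of this choice, the system before time $s$ has its unconditioned
law. Players $1,\dots,k$ do not change state during $(s,t]$.

Let $G_s$ be the following kernel from $k+1$ paths stopped at $s$ to $k$ paths.
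Choose $i$ uniformly in $\{1,\dots,k\}$, let $i$ and $k+1$ have an encounter at
time $s$, keep path $i$ at its new value from time $s$ on, and discard path
$k+1$. If the last ring involves an outside player, exchangeability lets us take
that player to be $k+1$, and the $k$ stopped paths have law $P_{k+1}(s)G_s$.
Otherwise they have some law $H_s$, which we need not know. Thus
\begin{equation}\label{eq:P}
P_k(t)=e^{-\lambda kt}P_k(0)+\int_0^t\lambda ke^{-\lambda k(t-s)}
\Big[\Big(1-\frac kN\Big)P_{k+1}(s)G_s+\frac kNH_s\Big]\dd s.
\end{equation}

The clocks of $U_1,\dots,U_k$ also have total rate $\lambda k$. At their last
ring $s$, the opponent is independent of the past and has law $\mu_s$, so we may
take it to be $U_{k+1}(s)$. Hence
\begin{equation}\label{eq:Q}
Q_k(t)=e^{-\lambda kt}Q_k(0)
+\int_0^t\lambda ke^{-\lambda k(t-s)}\,Q_{k+1}(s)G_s\,\dd s.
\end{equation}
Comparing \eqref{eq:P} with \eqref{eq:Q} by (T1) and (T2), we get
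\begin{equation}\label{eq:rec}
\delta_k(t)\le\int_0^t\lambda ke^{-\lambda k(t-s)}
\Big(\delta_{k+1}(s)+\frac kN\Big)\dd s.
\end{equation}

\medskip
\noindent\textbf{Step 2: Downward induction on $k$.}
The bound \eqref{eq:chaos} holds for $k=N$, because $\delta_N\le1$. Suppose it
holds for $k+1$ at all times. Since $(k+1)^2+k\le k(k+4)$, inequality
\eqref{eq:rec} gives
\[
\delta_k(t)\le\frac{k(k+4)}N\int_0^t\lambda ke^{-\lambda k(t-s)}e^{4\lambda s}\,\dd s
\le\frac{k^2e^{4\lambda t}}N.
\]
This proves \eqref{eq:chaos}, and (T3) gives the weak convergence. \qed

\subsection{Proof of Corollary~\ref{cor:ode}}

Take $k=1$ in \eqref{eq:Q} and evaluate the paths at time $t$:
\[
\mu_t=e^{-\lambda t}\nu+\int_0^t\lambda e^{-\lambda(t-s)}\mu_sK_{\mu_s}\,\dd s.
\]
By Lemma~\ref{lem:exist} the integrand is continuous in total variation. We may
therefore differentiate, and for every Borel set $B\subset E$,
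\begin{equation}\label{eq:forward}
\partial_t\mu_t(B)=\lambda\big(\mu_tK_{\mu_t}(B)-\mu_t(B)\big)
=\int_EL_{\mu_t}\one_B\,\dd\mu_t.
\end{equation}
It remains to take $B=\{(y,z)\}$ with $y>0$ and to use \eqref{eq:LPD}. \qed

\section{Extension to other models}\label{sec:ext}

\subsection{Model}

In \cite[Section~5]{Gib} the torus is replaced by a finite connected graph, and
the prisoner's dilemma by a symmetric game with finitely many actions and payoff
matrix $M$. There are $J$ mixed strategies $\alpha^1,\dots,\alpha^J$, and strategy
$\ell$ comes with a Borel set $D_\ell\subset\R$ of wealths at which the player is
dead. The state space is $E=\R\times\{1,\dots,J\}$. In an encounter, two living
players draw actions $a$ and $a'$ independently from their strategies and receive
$M(a,a')$ and $M(a',a)$. An encounter involving a dead player changes nothing.
This model satisfies (H1) and (H2).

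\subsection{Theorems}

\begin{theorem}\label{thm:ext}
Under \textup{(H1)} and \textup{(H2)}, Theorem~\ref{thm:hom} holds with $v\kappa$
in place of $v/m^2$. Under \textup{(H1)}, Theorem~\ref{thm:chaos} and equation
\eqref{eq:forward} hold, with $L$ defined by \eqref{eq:L}.
\end{theorem}

\begin{proof}
The proofs in Sections~\ref{sec:hom} and~\ref{sec:mf} were written under these
hypotheses alone.
\end{proof}

\begin{corollary}
In the model of this section, put $u_\ell(y)=\mu_t(\{(y,\ell)\})$ and
$b_j=\mu_t(D_j^c\times\{j\})$. For $y\notin D_\ell$,
\begin{align*}
L_{\mu_t}f(y,\ell)&=\lambda\sum_{j=1}^Jb_j\sum_{a,a'}\alpha^\ell_a\alpha^j_{a'}
 \big[f(y+M(a,a'),\ell)-f(y,\ell)\big],\\
\partial_tu_\ell(y)&=\lambda\sum_{j=1}^Jb_j\sum_{a,a'}\alpha^\ell_a\alpha^j_{a'}
 \big[u_\ell(y-M(a,a'))\one_{y-M(a,a')\notin D_\ell}-u_\ell(y)\big].
\end{align*}
For $y\in D_\ell$, $L_{\mu_t}f(y,\ell)=0$.
\end{corollary}

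\begin{proof}
The formulas for $L$ are \eqref{eq:L} written out for this game. The evolution
equation is \eqref{eq:forward} with $B=\{(y,\ell)\}$.
\end{proof}

\end{document}
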